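\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\hQ}{\widehat Q}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{Minimax-Optimal Sample Complexity of Natural Policy Gradient in Finite-Horizon MDPs at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many simulated transitions does it take to solve a finite-horizon Markov decision process, and does policy optimization need more than other methods? The known bounds leave a logarithmic gap in expectation, and a gap as large as the horizon when high confidence is required. We close both gaps. For $S$ states, $A$ actions, horizon $H$ and horizon-dependent kernels, we give a natural policy gradient (NPG) method whose last iterate is $\eps$-optimal with probability $1-\delta$, under any fixed initial distribution, after
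\[
O\!\left(SAH^3\bigl(H+\log(1/\delta)\bigr)/\eps^2\right)
\]
queries to a generative model. This holds for all $\eps\in(0,H]$ and $\delta\in(0,1)$, with no hidden logarithms. In expectation, $O(SAH^4/\eps^2)$ queries suffice. For a guarantee at all initial states at once, $\log(1/\delta)$ becomes $\log(S/\delta)$. We prove that all three bounds are optimal up to universal constants. For agents that fix their queries in advance, we show that the term $H$ inside the parentheses must be replaced by $H\log A$, and that backward-sweep NPG attains the resulting rates.
\end{abstract}

\section{Introduction}

In reinforcement learning, an agent has to find a good policy for a Markov decision process (MDP) whose dynamics it can only sample. A generative model, which simulates any requested transition, separates the statistical cost of this task from the cost of exploration \citep{kearns1999,kakade2003}. Natural policy gradient (NPG) is one of the basic methods for the task \citep{kakade2001}. For tabular softmax policies, it multiplies each action probability by an exponential of the estimated action value \citep{agarwal2021}.

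\citet{barua2026} recently showed that the last iterate of NPG is nearly minimax optimal in finite-horizon MDPs with horizon-dependent kernels. They reach an expected optimality gap $\eps$ with $O(SAH^4\log(2SA)/\eps^2)$ queries for all $\eps\le H$, and with $O(SAH^4\log A/\eps^2)$ queries for $\eps\le1$. Their lower bound is $\Omega(SAH^4/\eps^2)$, and they ask whether the logarithms and constants in the upper bounds can be reduced.

The gap is wider if the policy must be good with probability $1-\delta$, even when arbitrary algorithms are allowed. The best upper bounds known to us are model-based and have orders
\[
\frac{SAH^4\log(SAH/\delta)}{\eps^2}
\qquad\text{and}\qquad
\frac{SAH^3\bigl(SH\log A+\log(1/\delta)\bigr)}{\eps^2},
\]
due to \citet{li2024} and \citet{ksg2025}, respectively. When $S=H$ and $\delta=e^{-H}$, for example, both exceed the known lower bounds by a factor of order at least $H$. We determine the correct order and show that an NPG method attains it.

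The paper makes three contributions.
\begin{enumerate}
\item \textbf{Optimal last-iterate guarantees:}
We run NPG with a critic that gives all low-probability actions one shared estimate. Its last iterate needs $O(SAH^4/\eps^2)$ queries in the expected-gap criterion and $O(SAH^3(H+\log(1/\delta))/\eps^2)$ queries at confidence $1-\delta$, for every $\eps\le H$ (Theorem~\ref{thm:pooled}). Thus confidence $1-e^{-H}$ costs only a constant factor more than constant confidence.

\item \textbf{Sharp bounds for backward sweeps:}
For the doubling algorithm of \citet{barua2026}, with no modification, we replace $\log(2SA)$ by $\log A$ and the constant $21$ by $7$. We also show that a single sweep reaches confidence $1-\delta$ with $O(SAH^3(H\log A+\log(1/\delta))/\eps^2)$ queries (Theorem~\ref{thm:sweep}).

\item \textbf{Matching lower bounds:}
The first set of rates is optimal among all agents, and the second among nonadaptive agents (Theorem~\ref{thm:lower}). In particular, no choice of step sizes or of deterministic batch sizes can remove $\log A$ from backward-sweep NPG.
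\end{enumerate}

\section{Related Literature}

Table~\ref{tab:comparison} compares our bounds with the closest results. Sharp horizon dependence is usually obtained from Bernstein's inequality, a union bound over state-action pairs, and the law of total variance \citep{azar2013,sidford2018,li2024}. That argument pays the confidence logarithm at every horizon. \citet{ksg2025} first obtained an additive confidence term, through a union bound over all $A^{SH}$ deterministic policies. They also proved the lower bound $\Omega(SAH^3\log(1/\delta)/\eps^2)$, which matches their upper bound once $\log(1/\delta)\ge SH\log A$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
Method & Order of $\eps^2\times$ queries & $\eps$-range & Guarantee\\
\midrule
\multicolumn{4}{l}{\emph{\citet{barua2026}}}\\
NPG, doubling batches & $SAH^4\log(2SA)$ & $(0,H]$ & (E)\\
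NPG, decreasing step size & $SAH^4\log A$ & $(0,1]$ & (E)\\
\multicolumn{4}{l}{\emph{\citet{li2024}}}\\
Model-based planning & $SAH^4\log(SAH/\delta)$ & $(0,H]$ & (U)\\
\multicolumn{4}{l}{\emph{\citet{ksg2025}}}\\
Model-based planning & $SAH^3(SH\log A+\log(1/\delta))$ & $(0,H)$ & (U)\\
\midrule
\multicolumn{4}{l}{\textbf{This paper}}\\
NPG, pooled actions & $SAH^4$ & $(0,H]$ & (E)\\
NPG, pooled actions & $SAH^3(H+\log(1/\delta))$ & $(0,H]$ & (P)\\
NPG, pooled actions & $SAH^3(H+\log(S/\delta))$ & $(0,H]$ & (U)\\
\bottomrule
\end{tabular}
\caption{Upper bounds for horizon-dependent kernels and rewards in $[0,1]$. Guarantee (E) is in expectation. Guarantees (P) and (U) hold with probability $1-\delta$, for a fixed initial distribution and uniformly over initial states, respectively.}
\label{tab:comparison}
\end{table}

For discounted MDPs, \citet{zurek2026} determined the nonadaptive minimax complexity $\Theta(SA(1-\gamma)^{-3}\eps^{-2}\log(SA/\delta))$. There the confidence logarithm multiplies the whole bound. Taking $SH$ states and $1-\gamma=1/H$ gives the rate of \citet{li2024}, so this reduction does not yield our results. In the online finite-horizon setting the product form is necessary: one needs $\Omega(SAH^3\log(1/\delta)/\eps^2)$ episodes, each with $H$ transitions \citep{domingues2021}.

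Our method draws on several earlier ideas. In bandits, median elimination removes the factor $\log A$ by sampling a shrinking set of arms with growing batches \citep{evendar2006}; see also \citet{karnin2013}. Our batch schedule follows this principle, but we discard no action, and the multiplicative update itself concentrates the queries. Solving one horizon at a time is the order used by \citet{bagnell2003} and by the dynamic policy gradient of \citet{klein2024}. Our critic is a form of sample-variance penalization \citep{maurer2009}. The analysis uses the exponential Bellman equation of risk-sensitive control \citep{howard1972,fei2021} as a device for a risk-neutral problem. \citet{odonoghue2021} likewise passes exponential moments through a Bellman recursion, in a Bayesian setting. The sources of the lower-bound constructions are given where they are used.

\section{Problem Formulation}

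\subsection{Finite-horizon Markov decision processes}

An MDP has a set $\cS$ of $S$ states, a set $\cA$ of $A\ge2$ actions, and a horizon $H\ge2$. Its rewards $R^h:\cS\times\cA\to[0,1]$, $h\in[H]$, are known. Its kernels $P^h:\cS\times\cA\to\Delta(\cS)$, $h\in[H-1]$, are unknown. We write $(P^hv)(s,a)=\sum_{s'}P^h(s'\mid s,a)v(s')$. To treat all horizons alike, we let $P^H$ be the known kernel that keeps the state fixed, and set every value function and value estimate to zero at horizon $H+1$. Logarithms are natural unless a base is shown.

For a Markov policy $\pi=(\pi^1,\dots,\pi^H)$, the \emph{return from $(h,s)$} is the sum of the rewards at horizons $h,\dots,H$ along a trajectory of $\pi$ that is in $s$ at horizon $h$. Its mean is $V^{\pi,h}(s)$. We fix a deterministic optimal policy $\pi^\star$, with values $V^{\star,h}$, and write $a^\star$ for its action at the pair $(h,s)$ under discussion. Let $\sigma^2$ be the largest variance of its return over all $(h,s)$. Then $\sigma^2\le H^2/4$. For $s\in\cS$ and $\rho\in\Delta(\cS)$, put
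\[
\gap(\pi,s)=V^{\star,1}(s)-V^{\pi,1}(s),
\qquad
\gap(\pi,\rho)=\sum_s\rho(s)\gap(\pi,s).
\]

\subsection{NPG Update Rule}

All methods in this paper start from $\pi_0^h(a\mid s)=1/A$. Given estimates $\hQ_t^h$ and a step size $\eta_t>0$, they set
\begin{equation}\label{eq:npg}
\pi_{t+1}^h(a\mid s)=\frac{\pi_t^h(a\mid s)\,e^{\eta_t\hQ_t^h(s,a)}}{Z_t^h(s)},
\qquad
Z_t^h(s)=\sum_{a'}\pi_t^h(a'\mid s)\,e^{\eta_t\hQ_t^h(s,a')},
\end{equation}
and they return the last iterate $\pi_T$.

\subsection{Two constructed families of finite-horizon MDPs}\label{sec:families}

Let $S\ge3$, and put
\[
K=S-2\ge S/3,\qquad H_0=\lfloor H/2\rfloor\ge H/3,\qquad H_1=H-H_0\ge H/2.
\]
Both families have actions $a_1,\dots,a_A$, decision states $s_1,\dots,s_K$, and two absorbing states $g$ and $b$. At horizons $h>H_0$, every state is absorbing and $g$ pays reward one. All other rewards are zero. Hence the return from horizon $1$ is $H_1$ if the process is in $g$ at horizon $H_0+1$, and zero otherwise.

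\paragraph{Family I.}
This family is a variant of the one in \citet{barua2026}, which builds on \citet{kakade2003}. Fix $p=1/(4H_0)$ and $0<\alpha\le p$. Each cell $(h,i)\in[H_0]\times[K]$ has a label $\theta_i^h\in\{0,1,\dots,A\}$. At $(h,s_i)$, action $a_k$ moves to $g$ with probability $p+\alpha\mathbf 1\{\theta_i^h=k\}$ and otherwise stays in $s_i$.

\paragraph{Family II.}
This family uses a waiting action, as in \citet{domingues2021}. Fix $0<\beta\le1/8$. Action $a_A$ keeps the process in $s_i$ when $h<H_0$. At $h=H_0$ it moves to $g$ with probability $\frac12+\beta$ and otherwise to $b$. A triple $(h,s_i,a_k)$ with $h\le H_0$ and $k<A$ is called an \emph{exit}. An instance marks at most one exit at each decision state. An exit moves to $g$ with probability $\frac12+2\beta$ if it is marked and $\frac12$ if it is not, and otherwise moves to $b$.

\section{Sample-based Setting}

A query names a triple $(h,s,a)$ with $h<H$ and receives a fresh draw from $P^h(\cdot\mid s,a)$. An agent with budget $N$ makes at most $N$ queries and outputs a Markov policy $\pi$. It is \emph{nonadaptive} if it chooses its list of queries, possibly at random, before seeing any answer. We consider three requirements, each imposed on every MDP of the given dimensions:
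\begin{itemize}
\item[(E)] $\E[\gap(\pi,\rho)]\le\eps$ for every $\rho\in\Delta(\cS)$;
\item[(P)] $\Prob(\gap(\pi,\rho)>\eps)\le\delta$ for every $\rho\in\Delta(\cS)$;
\item[(U)] $\Prob(\max_s\gap(\pi,s)>\eps)\le\delta$.
\end{itemize}
Requirement (U) implies (P). By a union bound, (P) at level $\delta/S$ implies (U) at level $\delta$.

\subsection{NPG with pooled actions}

Suppose that an estimate $f^{h+1}:\cS\to\mathbb R$ of the continuation value is available. An \emph{outcome} of $\nu\in\Delta(\cA)$ at $(h,s)$ is the random variable
\begin{equation}\label{eq:outcome}
Y_\nu=R^h(s,a)+f^{h+1}(s'),\qquad a\sim\nu,\quad s'\sim P^h(\cdot\mid s,a).
\end{equation}
It costs one query if $h<H$ and none if $h=H$. The algorithm has two parameters, an integer $n\ge2$ and a number $0<\kappa\le1/(8H)$. Its schedules are
\begin{equation}\label{eq:schedule}
T=\lfloor\log_8A\rfloor+1,\qquad m_t=5n4^t,\qquad \kappa_t=2^{-t}\kappa,\qquad \eta_t=2^t\kappa n.
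\end{equation}

At iteration $t$, an action is \emph{heavy} if $\pi_t^h(a\mid s)\ge8^t/A$. Each heavy action forms its own group. The remaining actions, if there are any, form one more group. All actions are heavy at $t=0$, and none is heavy at $t=T$. For each group $G$, we draw $2m_t$ independent outcomes $Y_\ell,Y'_\ell$ of the distribution $\pi_t^h(\cdot\mid s)$ conditioned on $G$, and compute
\begin{equation}\label{eq:critic}
\hQ_t(G)=\frac1{m_t}\sum_{\ell=1}^{m_t}\left[\frac{Y_\ell+Y'_\ell}{2}-\frac{3\kappa_t}{16}(Y_\ell-Y'_\ell)^2\right].
\end{equation}

\begin{algorithm}[ht]
\caption{NPG with pooled actions}\label{alg:pooled}
\begin{algorithmic}[1]
\REQUIRE An integer $n\ge2$ and $0<\kappa\le1/(8H)$.
\STATE Let $\pi_0$ be uniform, let $f^{H+1}=0$, and use the schedules \eqref{eq:schedule}.
\FOR{$h=H,\dots,1$ and, at each $h$, every $s\in\cS$}
  \FOR{$t=0,\dots,T-1$}
    \STATE Form the groups of $\pi_t^h(\cdot\mid s)$ and compute \eqref{eq:critic} for each group $G$.
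    \STATE Set $\hQ_t^h(s,a)=\hQ_t(G)$ for $a\in G$, and obtain $\pi_{t+1}^h(\cdot\mid s)$ from \eqref{eq:npg}.
  \ENDFOR
  \STATE Set $f^h(s)=\hQ_T(\cA)$, computed by \eqref{eq:critic} from fresh outcomes of $\pi_T^h(\cdot\mid s)$.
\ENDFOR
\RETURN $\pi_T$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:pooled} estimates no transition probabilities and does not use $\rho$. Apart from its output, it stores $O(S+A)$ numbers.

\begin{thm}[NPG with pooled actions]\label{thm:pooled}
Algorithm~\ref{alg:pooled} makes at most $50nSA(H-1)$ queries. For every MDP and every $\rho\in\Delta(\cS)$, its last iterate satisfies
\begin{equation}\label{eq:main}
\E\exp\!\left(\frac{\kappa n}{4}\bigl(\gap(\pi_T,\rho)-\kappa\sigma^2\bigr)\right)\le e^{2H}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:pooled}.

\begin{cor}[Sample complexity]\label{cor:pooled}
Let $0<\eps\le H$, $0<\delta\le1$ and $\bar\sigma\ge\sigma$, and choose
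\[
\kappa=\frac1{8H+2\bar\sigma^2/\eps},
\qquad
n=\left\lceil\frac{8\bigl(2H+\log(1/\delta)\bigr)}{\kappa\eps}\right\rceil.
\]
Then $\E[\gap(\pi_T,\rho)]\le\eps$ and $\Prob(\gap(\pi_T,\rho)>\eps)\le\delta$ for every $\rho$. The number of queries is
\begin{equation}\label{eq:variance}
O\!\left(SAH\Bigl(H+\log\frac1\delta\Bigr)\Bigl(\frac{\bar\sigma^2}{\eps^2}+\frac H\eps\Bigr)\right).
\end{equation}
For the choice $\bar\sigma=H/2$, which is valid in every MDP, it is at most
\[
\frac{3450\,SAH^3\bigl(2H+\log(1/\delta)\bigr)}{\eps^2}.
\]
\end{cor}

\begin{proof}
The parameters are admissible because $\kappa\le1/(8H)$ and $\kappa\eps\le1/8$. By \eqref{eq:main} and Markov's inequality, with probability at least $1-\delta$,
\[
\gap(\pi_T,\rho)\le\kappa\sigma^2+\frac{4(2H+\log(1/\delta))}{\kappa n}\le\frac\eps2+\frac\eps2.
\]
Jensen's inequality gives $\E[\gap(\pi_T,\rho)]\le\kappa\sigma^2+8H/(\kappa n)\le\eps$. The identity $8/(\kappa\eps)=64H/\eps+16\bar\sigma^2/\eps^2$ gives \eqref{eq:variance}. For $\bar\sigma=H/2$, it gives $n\le69H^2(2H+\log(1/\delta))/\eps^2$.
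\end{proof}

\begin{rem}[Why no factor $\log A$ appears]
The usual analysis of \eqref{eq:npg} pays $\log A$ because the optimal action starts with probability $1/A$. We follow that action only while it is heavy. When it stops being heavy, its probability has grown by a factor less than $8$ in the last update. Its estimate is then at most $(\log8)/\eta_t$ above $\eta_t^{-1}\log Z_t^h(s)$, so the new policy is already almost as good as this action. From then on it is enough that the policy does not deteriorate. The decreasing variance penalty ensures that an intermediate policy of large variance causes no extra loss.
\end{rem}

\subsection{NPG with backward sweeps}

The procedure of \citet{barua2026} is nonadaptive. In sweep $t=0,\dots,T-1$, it visits $h=H,\dots,1$, draws a deterministic number $m_t$ of fresh successors $s'_\ell\sim P^h(\cdot\mid s,a)$ for every $(s,a)$, and computes
\begin{equation}\label{eq:sweep}
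\hQ_t^h(s,a)=R^h(s,a)+\frac1{m_t}\sum_{\ell=1}^{m_t}f_t^{h+1}(s'_\ell),
\qquad
f_t^h(s)=\sum_a\pi_{t+1}^h(a\mid s)\hQ_t^h(s,a),
\end{equation}
where $\pi_{t+1}^h$ is given by \eqref{eq:npg}. It makes $SA(H-1)\sum_tm_t$ queries.

\begin{thm}[NPG with backward sweeps]\label{thm:sweep}
Fix an MDP and $\rho\in\Delta(\cS)$.
\begin{enumerate}
\item[(a)] If $m_t=2^t$ and $\eta_t=m_t/H$, then for every $T\ge1$,
\[
\E[\gap(\pi_T,\rho)]\le7\sqrt{\frac{H^3\log A}{2^{T-1}}}.
\]
\item[(b)] If $m_0=m$ and $\eta_0=m/H$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\gap(\pi_1,\rho)\le3H\sqrt{\frac{H\log A+\log(1/\delta)}{m}}.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:sweep}. Part (a) sharpens the bound $21\sqrt{H^3\log(2SA)/2^{T-1}}$ that \citet[Theorem~2]{barua2026} prove for the same algorithm.

\begin{cor}[Sample complexity]\label{cor:sweep}
Let $0<\eps\le H$. Backward-sweep NPG meets (E) with at most $196\,SAH^4\log A/\eps^2$ queries. It meets (P) with at most $10\,SAH^3(H\log A+\log(1/\delta))/\eps^2$ queries.
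\end{cor}

\begin{proof}
In (a), take $T=1+\lceil\log_2(49H^3\log A/\eps^2)\rceil$, so that $2^T<196H^3\log A/\eps^2$. In (b), take $m=\lceil9x\rceil\le10x$, where $x=H^2(H\log A+\log(1/\delta))/\eps^2>1$.
\end{proof}

\subsection{Information-theoretic lower bounds}

Define $\Lambda$ according to the requirement and the class of agents:
\[
\begin{array}{lccc}
\toprule
 & \text{(E)} & \text{(P)} & \text{(U)}\\
\midrule
\text{all agents} & H & H+\log(1/\delta) & H+\log(S/\delta)\\
\text{nonadaptive agents} & H\log A & H\log A+\log(1/\delta) & H\log A+\log(S/\delta)\\
\bottomrule
\end{array}
\]

\begin{thm}[Information-theoretic lower bounds]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $S\ge3$, $A,H\ge2$, $0<\eps\le H/512$ and $0<\delta\le1/16$. In each of the six cases, an agent that meets the requirement has budget
\[
N\ge c\,\frac{SAH^3\Lambda}{\eps^2}.
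\]
The bounds for (E) hold even if the guarantee is required for only one suitable $\rho$, known to the agent. The same is true for (P) if $H\ge4$ and $S\le A^{\lfloor H/2\rfloor}$.
\end{thm}

The proof is in Appendix~\ref{app:lower}. The entry for (E) and all agents is due to \citet[Theorem~5]{barua2026}, and the term $\log(1/\delta)$ under (U) is due to \citet{ksg2025}.

\begin{cor}[Minimax sample complexity]\label{cor:minimax}
In the parameter range of Theorem~\ref{thm:lower}, the smallest sufficient budget is $\Theta(SAH^3\Lambda/\eps^2)$ in all six cases. In each case it is attained by the last iterate of an NPG method.
\end{cor}

\begin{proof}
Combine Theorem~\ref{thm:lower} with Corollaries~\ref{cor:pooled} and~\ref{cor:sweep}. For (E), take $\delta=1$ in Corollary~\ref{cor:pooled}. For (U), replace $\delta$ by $\delta/S$.
\end{proof}

\begin{rem}[Scope of the comparison]
Algorithm~\ref{alg:pooled} shares its initialization, update rule and output rule with backward-sweep NPG. It uses a different critic, and it finishes each horizon before starting the preceding one. Theorem~\ref{thm:lower} shows that some adaptivity is needed to remove $\log A$. We have not optimized the constant in Corollary~\ref{cor:pooled}, and Corollary~\ref{cor:sweep} is numerically smaller unless $A$ is extremely large.
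\end{rem}

\section{Conclusion}

We have determined, up to universal constants, the number of generative-model queries needed to solve finite-horizon tabular MDPs, both in expectation and with high probability, and both with and without adaptivity. NPG attains every one of these rates with its last iterate. Two questions remain. We do not know whether the adaptive rate can be attained while all horizons are updated in every iteration. We also have not determined the confidence term when $\rho$ is known and $S>A^{\lfloor H/2\rfloor}$.

\appendix
\section*{Appendix}

\section{Properties of the constructed MDP families}

In Family I, let $w_i^h=1-\pi^h(a_k\mid s_i)$ if $\theta_i^h=k\ne0$, and let $w_i^h=0$ if $\theta_i^h=0$. Write $\bar w\in[0,1]$ for the average of $w_i^h$ over the $KH_0$ cells, and $\rho_0$ for the uniform distribution on the decision states.

\begin{lem}\label{lem:family1}
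In Family I, every Markov policy satisfies $\gap(\pi,\rho_0)\ge\frac12\alpha H_0H_1\bar w$.
\end{lem}

\begin{proof}
Fix $i$ and put $x_h=p+\alpha\mathbf 1\{\theta_i^h\ne0\}\le1/(2H_0)$. At $(h,s_i)$, the policy enters $g$ with probability $x_h-\alpha w_i^h$, and an optimal policy does so with probability $x_h$. Hence
\[
\frac{\gap(\pi,s_i)}{H_1}
=\prod_{h\le H_0}(1-x_h+\alpha w_i^h)-\prod_{h\le H_0}(1-x_h)
\ge\alpha\sum_{h\le H_0}w_i^h\prod_{j\ne h}(1-x_j).
\]
Each product on the right is at least $1-\sum_jx_j\ge1/2$. Now average over $i$.
\end{proof}

In Family II, let $I(M)$ be the set of indices $i$ for which $s_i$ has a marked exit in the instance $M$. For a policy $\pi$, put
\[
z_i=\prod_{h\le H_0}\pi^h(a_A\mid s_i),\qquad \widehat I=\{i:z_i<1/2\}.
\]

\begin{lem}\label{lem:family2}
Consider Family II with $\beta=3\eps/H_1$. If $\gap(\pi,s_i)\le\eps$, then $i\in\widehat I$ if and only if $i\in I(M)$.
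\end{lem}

\begin{proof}
Starting in $s_i$, the policy takes no exit with probability $z_i$. If $i\notin I(M)$, its value is $H_1(\frac12+\beta z_i)$ and the optimal value is $H_1(\frac12+\beta)$. The gap is then $3\eps(1-z_i)$, so $z_i\ge2/3$. If $i\in I(M)$, its value is at most $H_1(\frac12+2\beta-\beta z_i)$ and the optimal value is $H_1(\frac12+2\beta)$. The gap is then at least $3\eps z_i$, so $z_i\le1/3$.
\end{proof}

\section{Supporting lemmas for the sample-based setting}

For a bounded random variable $Y$ and $\kappa>0$, define the entropic mean
\[
J_\kappa(Y)=-\frac1\kappa\log\E e^{-\kappa Y}.
\]
Jensen's inequality gives $J_\kappa(Y)\le J_{\kappa/2}(Y)\le\E Y$. We begin with a standard estimate.

\begin{lem}\label{lem:cgf}
Let $Y\in[0,H]$ have mean $\mu$ and variance $v$. For every real $\theta$,
\[
\frac{\theta^2v}{2}e^{-|\theta|H}\le\log\E e^{\theta(Y-\mu)}\le\min\left\{\frac{\theta^2v}{2}e^{|\theta|H},\ \frac{\theta^2H^2}{8}\right\}.
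\]
\end{lem}

\begin{proof}
The function $\psi(\theta)=\log\E e^{\theta(Y-\mu)}$ has $\psi(0)=\psi'(0)=0$. Moreover, $\psi''(u)$ is the variance of $Y$ under the law with density $e^{uY}/\E e^{uY}\in[e^{-|u|H},e^{|u|H}]$. A variance is a minimum of mean squared deviations, so $\psi''(u)\in[ve^{-|u|H},ve^{|u|H}]$. Also $\psi''(u)\le H^2/4$. Apply Taylor's theorem.
\end{proof}

\begin{lem}[Penalized mean]\label{lem:estimator}
Let $Y\in[0,H]$ and $0<\kappa\le1/(8H)$. Let $Y'$ be an independent copy of $Y$, and let $\hQ$ be the average of $m$ independent copies of
\[
X=\frac{Y+Y'}2-\frac{3\kappa}{16}(Y-Y')^2.
\]
Then $X$ lies between $Y$ and $Y'$. With $\eta=m\kappa/5$,
\[
\E e^{\eta(J_\kappa(Y)-\hQ)}\le1,
\qquad
\E e^{\eta(\hQ-J_{\kappa/2}(Y))}\le1.
\]
\end{lem}

\begin{proof}
The penalty is at most $\frac3{128}|Y-Y'|$, which proves the first claim. Let $\mu$ and $v$ be the mean and variance of $Y$. Since $\E(Y-Y')^2=2v$, we have $\E X=\mu-\frac38\kappa v$. By the triangle inequality for standard deviations,
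\[
\Var X\le\left(\sqrt{v/2}+\tfrac3{128}\sqrt{2v}\right)^2\le\tfrac35v.
\]
Independence and Lemma~\ref{lem:cgf}, applied to $X$ with $\theta=\pm\kappa/5$, give
\begin{equation}\label{eq:two-sided}
\log\E e^{\pm\eta(\hQ-\E X)}\le m\,\frac{\kappa^2}{50}\cdot\frac{3v}5\,e^{1/40}
=\frac{3e^{1/40}}{50}\,\eta\kappa v\le\frac{\eta\kappa v}{16}.
\end{equation}
Lemma~\ref{lem:cgf}, applied to $Y$ with $\theta=-\kappa$ and $\theta=-\kappa/2$, gives
\begin{align*}
J_\kappa(Y)&\le\mu-\tfrac12e^{-1/8}\kappa v\le\mu-\tfrac7{16}\kappa v=\E X-\tfrac1{16}\kappa v,\\
J_{\kappa/2}(Y)&\ge\mu-\tfrac14e^{1/16}\kappa v\ge\mu-\tfrac5{16}\kappa v=\E X+\tfrac1{16}\kappa v.
\end{align*}
Together with \eqref{eq:two-sided}, these prove both inequalities.
\end{proof}

The next lemma adds up local errors along the optimal policy without a union bound. For a given $\kappa$, let $W^h(s)$ be the entropic mean $J_\kappa$ of the return of $\pi^\star$ from $(h,s)$. This is a deterministic quantity. By Lemma~\ref{lem:cgf},
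\begin{equation}\label{eq:risk}
V^{\star,h}(s)-W^h(s)\le\min\left\{\tfrac12\kappa\sigma^2e^{\kappa H},\ \tfrac18\kappa H^2\right\}.
\end{equation}

\begin{lem}[Propagation along the optimal policy]\label{lem:propagation}
Let $\lambda\ge\kappa>0$. Let $f^1,\dots,f^H$ be bounded random functions on $\cS$, let $f^{H+1}=0$, and put
\[
q^h(s)=R^h(s,a^\star)-\frac1\kappa\log\bigl(P^he^{-\kappa f^{h+1}}\bigr)(s,a^\star).
\]
Suppose that $\E[e^{\lambda(q^h(s)-f^h(s))}\mid f^{h+1}]\le C$ for all $(h,s)$. Then, for all $(h,s)$,
\[
\E e^{\lambda(W^h(s)-f^h(s))}\le C^{H-h+1}.
\]
\end{lem}

\begin{proof}
We use backward induction from the trivial case $h=H+1$. By the Markov property,
\[
e^{-\kappa W^h(s)}=e^{-\kappa R^h(s,a^\star)}\bigl(P^he^{-\kappa W^{h+1}}\bigr)(s,a^\star).
\]
Therefore
\[
\widetilde P(s')=P^h(s'\mid s,a^\star)\exp\bigl(\kappa[W^h(s)-R^h(s,a^\star)-W^{h+1}(s')]\bigr)
\]
is a deterministic probability vector. Put $D=W^{h+1}-f^{h+1}$. The definition of $q^h$ and Jensen's inequality for the exponent $\lambda/\kappa\ge1$ give
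\[
e^{\lambda(W^h(s)-q^h(s))}
=\Bigl(\sum_{s'}\widetilde P(s')e^{\kappa D(s')}\Bigr)^{\lambda/\kappa}
\le\sum_{s'}\widetilde P(s')e^{\lambda D(s')}.
\]
The left side is a function of $f^{h+1}$. Conditioning on $f^{h+1}$ yields
\[
\E e^{\lambda(W^h(s)-f^h(s))}\le C\sum_{s'}\widetilde P(s')\,\E e^{\lambda D(s')}\le C\cdot C^{H-h}.\qedhere
\]
\end{proof}

We now study Algorithm~\ref{alg:pooled} at a fixed pair $(h,s)$, and drop $h$ and $s$ from the notation. The first claim of Lemma~\ref{lem:estimator} and backward induction show that $0\le f^h\le H-h+1$. Thus all outcomes lie in $[0,H]$.

Let $\E_t$ denote expectation conditional on everything that precedes the draws of iteration $t$ at $(h,s)$. Iteration $T$ means the final evaluation. This conditioning fixes $\pi_t$, its groups, $f^{h+1}$, and the decision rules at later horizons. Let $\nu_G$ be $\pi_t$ conditioned on a group $G$ of iteration $t$. With $Y_\nu$ as in \eqref{eq:outcome} and $f^{h+1}$ held fixed, define
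\[
u_t(\nu)=J_{\kappa_t}(Y_\nu),
\qquad
L_t=\frac1{\eta_t}\log\sum_G\pi_t(G)e^{\eta_t\hQ_t(G)}.
\]
We write $u_t(a)$ when $\nu$ is the point mass at $a$. Note that $e^{-\kappa_tu_t(\nu)}$ is linear in $\nu$, and that $u_t(\nu)\le u_{t+1}(\nu)$. Since $\eta_t=m_t\kappa_t/5$, Lemma~\ref{lem:estimator} gives, for $0\le t\le T$ and every group $G$,
\begin{equation}\label{eq:group}
\E_te^{\eta_t(u_t(\nu_G)-\hQ_t(G))}\le1,
\qquad
\E_te^{\eta_t(\hQ_t(G)-u_{t+1}(\nu_G))}\le1.
\end{equation}

\begin{lem}[One NPG update]\label{lem:update}
For $0\le t<T$,
\[
\E_te^{\eta_t(u_t(\pi_t)-L_t)}\le1,
\qquad
\E_te^{\eta_t(L_t-u_{t+1}(\pi_{t+1}))}\le1.
\]
\end{lem}

\begin{proof}
We have $\pi_t=\sum_G\pi_t(G)\nu_G$. Concavity of the logarithm gives $u_t(\pi_t)\le\sum_G\pi_t(G)u_t(\nu_G)$ and $L_t\ge\sum_G\pi_t(G)\hQ_t(G)$. By convexity of the exponential,
\[
e^{\eta_t(u_t(\pi_t)-L_t)}\le\sum_G\pi_t(G)e^{\eta_t(u_t(\nu_G)-\hQ_t(G))}.
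\]
The first claim now follows from \eqref{eq:group}.

The update preserves the proportions within each group. Hence $\pi_{t+1}=\sum_G\pi_{t+1}(G)\nu_G$, where $\pi_{t+1}(G)=\pi_t(G)e^{\eta_t(\hQ_t(G)-L_t)}$. By linearity,
\[
e^{\kappa_{t+1}(L_t-u_{t+1}(\pi_{t+1}))}=\sum_G\pi_{t+1}(G)e^{\kappa_{t+1}(L_t-u_{t+1}(\nu_G))}.
\]
Raise both sides to the power $\eta_t/\kappa_{t+1}\ge1$ and apply Jensen's inequality:
\begin{align*}
e^{\eta_t(L_t-u_{t+1}(\pi_{t+1}))}
&\le\sum_G\pi_{t+1}(G)e^{\eta_t(L_t-u_{t+1}(\nu_G))}\\
&=\sum_G\pi_t(G)e^{\eta_t(\hQ_t(G)-u_{t+1}(\nu_G))}.
\end{align*}
The weights in the last sum are fixed under $\E_t$, so \eqref{eq:group} proves the second claim.
\end{proof}

\begin{lem}[Error at one state]\label{lem:local}
Let $\lambda=\kappa n/2$. Then
\[
\E_0e^{\lambda(u_0(a^\star)-f^h(s))}\le16,
\qquad
\E_Te^{\eta_T(f^h(s)-\mu^h(s))}\le1,
\]
where $\mu^h(s)=\sum_a\pi_T^h(a\mid s)\,(R^h+P^hf^{h+1})(s,a)$.
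\end{lem}

\begin{proof}
At iteration $T$, the only group is $\cA$, and $f^h(s)=\hQ_T(\cA)$. The second claim follows from \eqref{eq:group} and $u_{T+1}(\pi_T)\le\mu^h(s)$.

For the first claim, define
\[
\Phi_t=\max\bigl(\{u_t(\pi_t)\}\cup\{u_t(a):a\text{ is heavy at iteration }t\}\bigr).
\]
Then $\Phi_0\ge u_0(a^\star)$ and $\Phi_T=u_T(\pi_T)$. We show that
\begin{equation}\label{eq:potential}
\E_te^{\eta_t(\Phi_t-\Phi_{t+1})/2}\le4,\qquad0\le t<T.
\end{equation}
Which term attains $\Phi_t$ is known before the draws of iteration $t$, so we may consider two cases.

Suppose that $\Phi_t=u_t(\pi_t)$. Then
\[
\Phi_t-\Phi_{t+1}\le[u_t(\pi_t)-L_t]+[L_t-u_{t+1}(\pi_{t+1})].
\]
By Lemma~\ref{lem:update} and Cauchy--Schwarz, the left side of \eqref{eq:potential} is at most $1$.

Otherwise, $\Phi_t=u_t(a)$ for a heavy action $a$. If $a$ is still heavy at iteration $t+1$, then $\Phi_{t+1}\ge u_{t+1}(a)\ge\Phi_t$. If it is not, then
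\[
e^{\eta_t(\hQ_t(\{a\})-L_t)}=\frac{\pi_{t+1}(a)}{\pi_t(a)}<\frac{8^{t+1}/A}{8^t/A}=8,
\]
and so
\[
\Phi_t-\Phi_{t+1}\le[u_t(a)-\hQ_t(\{a\})]+\frac{\log8}{\eta_t}+[L_t-u_{t+1}(\pi_{t+1})].
\]
Thus, for every realization,
\[
e^{\eta_t(\Phi_t-\Phi_{t+1})/2}\le1+\sqrt8\;e^{\eta_t(u_t(a)-\hQ_t(\{a\}))/2}\,e^{\eta_t(L_t-u_{t+1}(\pi_{t+1}))/2}.
\]
By Cauchy--Schwarz, \eqref{eq:group} and Lemma~\ref{lem:update}, the conditional expectation is at most $1+\sqrt8<4$. This proves \eqref{eq:potential}.

Since $\lambda=2^{-t}\eta_t/2$, Jensen's inequality turns \eqref{eq:potential} into $\E_te^{\lambda(\Phi_t-\Phi_{t+1})}\le4^{2^{-t}}$. In the same way, \eqref{eq:group} gives $\E_Te^{\lambda(\Phi_T-f^h(s))}\le1$. By the tower property,
\[
\E_0e^{\lambda(\Phi_0-f^h(s))}\le\prod_{t=0}^{T-1}4^{2^{-t}}\le16.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pooled}}\label{app:pooled}

\begin{proof}
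\emph{Query count.}
We have $8^{T-1}\le A<8^T$. There are $A$ groups at $t=0$, at most $A8^{-t}+1\le2A8^{-t}$ groups for $1\le t<T$, and one group at $t=T$. A group costs $10n4^t$ queries. Since $4^T\le8A2^{-T}$, each pair $(h,s)$ with $h<H$ costs at most
\[
10n\Bigl(A+2A\sum_{t=1}^{T-1}2^{-t}+8A2^{-T}\Bigr)=10nA\,(3+4\cdot2^{-T})\le50nA.
\]

\emph{Underestimation.}
Let $\lambda=\kappa n/2\ge\kappa$. The quantity $u_0(a^\star)$ in Lemma~\ref{lem:local} is $q^h(s)$ in Lemma~\ref{lem:propagation}, so the latter applies with $C=16$. By \eqref{eq:risk} and $\kappa H\le1/8$, we have $W^1(s)\ge V^{\star,1}(s)-\kappa\sigma^2$. Hence
\begin{equation}\label{eq:under}
\E\exp\bigl(\lambda[V^{\star,1}(s)-\kappa\sigma^2-f^1(s)]\bigr)\le16^H.
\end{equation}

\emph{Overestimation.}
Put $D^h=f^h-V^{\pi_T,h}$. The Bellman equation gives
\[
D^h(s)=f^h(s)-\mu^h(s)+\sum_a\pi_T^h(a\mid s)(P^hD^{h+1})(s,a).
\]
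The last sum is determined before the final evaluation at $(h,s)$. Lemma~\ref{lem:local}, Jensen's inequality and $\pi_T^h(a\mid s)\le1$ therefore give
\[
\E_Te^{\eta_TD^h(s)}\le\sum_a\bigl(P^he^{\eta_TD^{h+1}}\bigr)(s,a).
\]
The coefficients on the right are deterministic and sum to $A$. Taking expectations and using backward induction, we obtain $\E e^{\eta_TD^1(s)}\le A^H\le8^{TH}$. Now $\lambda/\eta_T=2^{-T-1}$ and $T2^{-T-1}\le1/4$. By Jensen's inequality,
\begin{equation}\label{eq:over}
\E\exp\bigl(\lambda[f^1(s)-V^{\pi_T,1}(s)]\bigr)\le8^{H/4}\le2^H.
\end{equation}

\emph{Conclusion.}
Applying Cauchy--Schwarz to \eqref{eq:under} and \eqref{eq:over} gives, for every $s$,
\[
\E\exp\Bigl(\frac\lambda2\bigl[\gap(\pi_T,s)-\kappa\sigma^2\bigr]\Bigr)\le32^{H/2}\le e^{2H}.
\]
Convexity of the exponential extends this bound to every $\rho$.
\end{proof}

\subsection{Additional lemmas for NPG with backward sweeps}

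In this subsection and the next, $\hQ_t^h$ and $f_t^h$ are given by \eqref{eq:sweep}. By backward induction, they lie in $[0,H-h+1]$.

\begin{lem}[Overestimation in one sweep]\label{lem:sweep-over}
Fix a sweep $t$, a state $s$ and any $\kappa>0$. Put $m=m_t$, $\lambda=\kappa m$ and $B=f_t^1(s)-V^{\pi_{t+1},1}(s)$. Then
\[
\log\E e^{\lambda B}\le H\log A+\kappa H^2+\frac{\lambda\kappa H^2}{8},
\qquad
\E B\le2\sqrt{\frac{H^3\log A}{m}}.
\]
\end{lem}

\begin{proof}
Write $\pi=\pi_{t+1}$ and $f^h=f_t^h$. For each realization of $\pi$, define $\overline W^{H+1}=0$ and
\[
\overline W^h(s)=\frac1\kappa\log\sum_a\pi^h(a\mid s)\,e^{\kappa R^h(s,a)}\bigl(P^he^{\kappa\overline W^{h+1}}\bigr)(s,a).
\]
Thus $\kappa\overline W^h(s)$ is the log-moment generating function, at $\kappa$, of the return of $\pi$ from $(h,s)$. It follows that $\overline W^h\in[0,H]$. By Lemma~\ref{lem:cgf}, $\overline W^1\le V^{\pi,1}+\kappa H^2/8$.

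Put $D^h=f^h-\overline W^h$. By concavity of the logarithm, $D^h(s)\le\sum_a\pi^h(a\mid s)\xi_a\le\max_a\xi_a$, where
\[
\xi_a=\hQ_t^h(s,a)-R^h(s,a)-\frac1\kappa\log\bigl(P^he^{\kappa\overline W^{h+1}}\bigr)(s,a).
\]
Let $\mathcal G$ be the history just before the draws at horizon $h$ of this sweep. Both $f^{h+1}$ and $\overline W^{h+1}$ are $\mathcal G$-measurable. Let $\widetilde P_a$ be the probability vector proportional to $P^h(s'\mid s,a)e^{\kappa\overline W^{h+1}(s')}$. It satisfies $\widetilde P_a(s')\le e^{\kappa H}P^h(s'\mid s,a)$. By independence of the $m$ draws and Jensen's inequality,
\begin{align*}
\E[e^{\lambda\xi_a}\mid\mathcal G]
&=\left(\frac{(P^he^{\kappa f^{h+1}})(s,a)}{(P^he^{\kappa\overline W^{h+1}})(s,a)}\right)^{m}
=\Bigl(\sum_{s'}\widetilde P_a(s')e^{\kappa D^{h+1}(s')}\Bigr)^m\\
&\le e^{\kappa H}\bigl(P^he^{\lambda D^{h+1}}\bigr)(s,a).
\end{align*}
Sum over $a$, take expectations and use backward induction. This gives $\E e^{\lambda D^1(s)}\le(Ae^{\kappa H})^H$. Since $B\le D^1(s)+\kappa H^2/8$, the first claim follows.

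Jensen's inequality and the choice $\kappa=\sqrt{8\log A/(Hm)}$ give $\E B\le\sqrt{H^3\log A/(2m)}+H^2/m$. Also $B\le H$, and $\min\{H,H^2/m\}\le\sqrt{H^3/m}$. The second claim follows from $1/\sqrt2+1/\sqrt{\log2}<2$.
\end{proof}

The second assertion of the next lemma is Lemma~10 of \citet{barua2026}. We include a proof because we also need the pathwise inequality.

\begin{lem}\label{lem:comparison}
For all $T\ge1$ and $(h,s)$, and for every realization,
\[
\sum_{t<T}\eta_tf_t^h(s)\ge\sum_{t<T}\eta_t\hQ_t^h(s,a^\star)-\log A.
\]
Consequently, $\sum_{t<T}\eta_t\,\E[V^{\star,1}(s)-f_t^1(s)]\le H\log A$.
\end{lem}

\begin{proof}
The difference $\eta_tf_t^h(s)-\log Z_t^h(s)$ is the KL divergence $D_{\mathrm{KL}}(\pi_{t+1}^h(\cdot\mid s)\,\|\,\pi_t^h(\cdot\mid s))$, so it is nonnegative. Unrolling \eqref{eq:npg} gives
\[
\prod_{t<T}Z_t^h(s)=\frac1A\sum_a\exp\Bigl(\sum_{t<T}\eta_t\hQ_t^h(s,a)\Bigr).
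\]
Keeping only the term $a=a^\star$ proves the first assertion. Put $F^h=\sum_{t<T}\eta_t\E[V^{\star,h}-f_t^h]$. Since $\E\hQ_t^h=R^h+P^h\E f_t^{h+1}$, taking expectations gives $F^h(s)\le\log A+(P^hF^{h+1})(s,a^\star)$. The second assertion follows by backward induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sweep}}\label{app:sweep}

\begin{proof}
(a) Lemmas~\ref{lem:sweep-over} and~\ref{lem:comparison}, averaged over $\rho$, give
\[
\sum_{t<T}\eta_t\,\E[\gap(\pi_{t+1},\rho)]\le H\log A+2\sum_{t<T}\eta_t\sqrt{\frac{H^3\log A}{2^t}}.
\]
All gaps are nonnegative, so we may keep only the last term on the left. Put $x=\sqrt{H\log A/2^{T-1}}$ and divide by $\eta_{T-1}=2^{T-1}/H$. Since $\sum_{j\ge0}2^{-j/2}=2+\sqrt2$,
\[
\E[\gap(\pi_T,\rho)]\le H\bigl(x^2+(4+2\sqrt2)x\bigr).
\]
For $x\le1/7$, this is at most $7Hx$. For $x>1/7$, the trivial bound $H$ is at most $7Hx$.

(b) Put $L=H\log A+\log(1/\delta)$. The claim is trivial if $m<9L$. Otherwise, choose $\kappa=H^{-1}\sqrt{8L/m}\le1/H$ and $\lambda=\kappa m$, so that $\kappa\le\lambda\le\eta_0$. Lemma~\ref{lem:comparison} with $T=1$ gives $f_0^h(s)\ge\hQ_0^h(s,a^\star)-(\log A)/\eta_0$. With $q^h$ defined from $f_0^{h+1}$ as in Lemma~\ref{lem:propagation}, independence of the draws gives
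\[
\E\bigl[e^{-\lambda\hQ_0^h(s,a^\star)}\bigm|f_0^{h+1}\bigr]=e^{-\lambda q^h(s)}.
\]
Hence that lemma applies with $C=A$. Together with \eqref{eq:risk}, it yields
\[
\log\E e^{\lambda(V^{\star,1}(s)-f_0^1(s))}\le H\log A+\frac{\lambda\kappa H^2}8.
\]
Combine this with Lemma~\ref{lem:sweep-over} by Cauchy--Schwarz, and pass to $\rho$ by convexity:
\[
\log\E e^{\lambda\gap(\pi_1,\rho)/2}\le H\log A+\frac{\kappa H^2}2+\frac{\lambda\kappa H^2}8.
\]
By Markov's inequality, with probability at least $1-\delta$,
\[
\gap(\pi_1,\rho)\le\frac{2L}{\kappa m}+\frac{\kappa H^2}4+\frac{H^2}m=H\sqrt{\frac{2L}m}+\frac{H^2}m.
\]
Finally, $H\le L/\log2$ and $m\ge9L$ imply $H^2/m\le\frac12H\sqrt{L/m}$.
\end{proof}

\subsection{Proof of the information-theoretic lower bounds}\label{app:lower}

Fix an agent with budget $N$. Let $\E_M$ denote expectation when it runs on $M$, and let $N_x$ be the number of its queries at a triple $x$. Write $\kl(y,y')$ for the KL divergence between Bernoulli laws. We use the standard bounds
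\begin{equation}\label{eq:kl}
\max\left\{2(y-y')^2,\ y\log\frac1{y'}-\log2\right\}\le\kl(y,y')\le\frac{(y-y')^2}{y'(1-y')}.
\end{equation}
The following change-of-measure argument is that of \citet{garivier2019} and \citet{gerchinovitz2020}.

\begin{lem}[Averaged change of measure]\label{lem:change}
Let $(M,M',x,\phi)$ be drawn from a finitely supported distribution, and let $\langle\cdot\rangle$ denote the average over this draw. Suppose that $M$ and $M'$ differ only in the successor law at the triple $x$, and that the KL divergence of the first of these laws from the second is at most $d$. Suppose that $\phi$ is a $[0,1]$-valued function of the returned policy. Then
\[
\kl\bigl(\langle\E_M\phi\rangle,\langle\E_{M'}\phi\rangle\bigr)\le d\,\langle\E_MN_x\rangle.
\]
\end{lem}

\begin{proof}
Fix the draw. In the chain rule for the KL divergence between the two laws of the full interaction, only the answers to queries at $x$ contribute. This divergence is therefore at most $d\,\E_MN_x$. Data processing, applied to a coin with success probability $\phi$, gives $\kl(\E_M\phi,\E_{M'}\phi)\le d\,\E_MN_x$. Now average and use joint convexity of $\kl$.
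\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the bound for each summand of $\Lambda$ separately. Steps 1 to 4 use only $\eps\le H/256$. Recall that $K\ge S/3$, $H_0\ge H/3$, $H_1\ge H/2$ and $A-1\ge A/2$.

\medskip\noindent\emph{Step 1: the term $H$.}
Use Family I with $\alpha=32\eps/(H_0H_1)\le p$. Lemma~\ref{lem:family1} gives $\gap(\pi,\rho_0)\ge16\eps\bar w$. Each of (E), (P) and (U) therefore implies $\E_M\bar w\le\frac1{16}+\frac1{16}=\frac18$ on every instance. By \eqref{eq:kl}, both $\kl(p,p+\alpha)$ and $\kl(p+\alpha,p)$ are at most
\[
d_1=\frac{2\alpha^2}{p}=\frac{2^{13}\eps^2}{H_0H_1^2}.
\]

As in \citet{barua2026}, consider the prior under which the labels are independent, equal to $0$ with probability $1/2$, and otherwise uniform on $[A]$. Draw a cell $(h,i)$ and an index $k\in[A]$ uniformly, and draw the other labels from the prior. Let $M$ have $\theta_i^h=0$ and let $M'$ have $\theta_i^h=k$. Put $x=(h,s_i,a_k)$ and $\phi=\pi^h(a_k\mid s_i)$.

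Since $M$ does not depend on $k$, we have $\langle\E_M\phi\rangle=1/A$. Let $y=\langle\E_{M'}\phi\rangle$. The expectation of $\bar w$ under the prior is $(1-y)/2$, so $y\ge3/4$. Conditioning the prior on $\theta_i^h=0$ at most doubles the expected number of queries at $(h,s_i)$. Summing over the cells gives $\langle\E_MN_x\rangle\le2N/(KH_0A)$. Lemma~\ref{lem:change} and \eqref{eq:kl} now give
\[
\frac18\le\kl(1/A,y)\le\frac{2Nd_1}{KH_0A},
\qquad\text{so}\qquad
N\ge\frac{KAH_0^2H_1^2}{2^{17}\eps^2}.
\]

\medskip\noindent\emph{Step 2: the term $H\log A$.}
If the agent is nonadaptive, its expected query counts are the same on all instances of Family I. Hence $\langle\E_{M'}N_x\rangle\le N/(KH_0A)$. Apply Lemma~\ref{lem:change} with $M$ and $M'$ exchanged:
\[
\frac{Nd_1}{KH_0A}\ge\kl(y,1/A)\ge\max\left\{\frac18,\ \frac34\log A-\log2\right\}\ge\frac{\log A}{10}.
\]
For the last inequality, use the first term if $\log A\le5/4$ and the second otherwise. Thus $N\ge KAH_0^2H_1^2\log A/(10\cdot2^{13}\eps^2)$.

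\medskip\noindent\emph{Step 3: the term $\log(1/\delta)$ under (P).}
Use Family II with $\beta=3\eps/H_1\le1/8$. By \eqref{eq:kl},
\[
\kl\bigl(\tfrac12,\tfrac12+2\beta\bigr)\le\frac{64}3\beta^2=\frac{192\eps^2}{H_1^2}=:d_2.
\]
Let $M$ have no marked exit. Draw $x$ uniformly from the $K(A-1)H_0$ exits, let $s_i$ be its state, and let $M'$ mark only $x$. Put $\phi=\mathbf 1\{i\notin\widehat I\}$. Requirement (P) for the point mass at $s_i$ and Lemma~\ref{lem:family2} give $\E_M\phi\ge1-\delta$ and $\E_{M'}\phi\le\delta$. By Lemma~\ref{lem:change}, \eqref{eq:kl} and $\delta\le1/16$,
\[
\frac{Nd_2}{K(A-1)H_0}\ge\frac{15}{16}\log\frac1\delta-\log2\ge\frac12\log\frac1\delta.
\]

\medskip\noindent\emph{Step 4: the term $\log(S/\delta)$ under (U).}
We compare instances with $j-1$ and $j$ marks, as in the subset-selection bound of \citet{ktas2012}. Put $j=\lceil K/2\rceil$. Draw $M'$ uniformly from the instances of Family II with exactly $j$ marked exits. Draw $x$ uniformly from these exits, and obtain $M$ by removing its mark. Put $\phi=\mathbf 1\{\widehat I=I(M)\}$.

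By (U) and Lemma~\ref{lem:family2}, $\E_M\phi\ge1-\delta$. For a fixed $M'$, the $j$ possible sets $I(M)$ are distinct and differ from $I(M')$. Under $M'$, the corresponding events thus have total probability at most $\delta$, and so $\langle\E_{M'}\phi\rangle\le\delta/j$. Given $M$, the triple $x$ is uniform over the exits at the $K-j+1\ge K/2$ unmarked states. Hence $\langle\E_MN_x\rangle\le2N/(K(A-1)H_0)$. As in Step 3,
\[
\frac{2Nd_2}{K(A-1)H_0}\ge\frac12\log\frac j\delta\ge\frac14\log\frac S\delta,
\]
where we used $j\ge S/6$ and $S/\delta\ge36$. This completes the six bounds.

\medskip\noindent\emph{Step 5: a known initial distribution.}
Steps 1 and 2 use only $\rho_0$, which proves the assertion for (E). For (P), let $H\ge4$ and $S\le A^{D}$, where $D=\lfloor H/2\rfloor$. Build both families with horizon $H'=H-D\ge2$, and note that $\eps\le H'/256$. Place $D$ horizons with zero reward in front of them, and let $\rho$ be the point mass at $s_1$.

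In Family I, let each added transition lead to $\rho_0$. Steps 1 and 2 then apply unchanged. In Family II, let action $a_k$ lead from $s_i$ to $s_{\min\{K,(i-1)A+k\}}$ at each added horizon. Since $K\le A^D$, every decision state can be reached from $s_1$ in exactly $D$ steps. Let $z$ be the probability that the returned policy, started in $s_1$, takes no exit. This is the same function of the policy on every instance. The computation in Lemma~\ref{lem:family2} shows that the gap is $3\eps(1-z)$ when no exit is marked, and at least $3\eps z$ when one is. Step 3 therefore applies with $\phi=\mathbf 1\{z\ge1/2\}$. Since $H'\ge H/2$, only the constant changes.
\end{proof}

\end{document}
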